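# Minimax-Optimal Logarithmic Regret for the Non-Controller in Zero-Sum Markov Games with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-controller zero-sum Markov game, one player drives the state and the other affects only the rewards. The non-controller nevertheless needs the transition model to compute her minimax policy. We determine how much she loses, relative to the value of the game, when her opponent knows this model and she does not. With known rewards, horizon $H$, $S$ states, and $A$ and $B$ actions, the minimax expected loss over $K$ episodes is $\Theta(H^2S\min\{A,B\}\log K)$ once $K$ exceeds a polynomial in the size of the game. No gap, uniqueness or reachability assumption is made, and earlier worst-case bounds grow as $\sqrt K$. The upper bound is attained by a model-free policy optimization algorithm that penalizes the variance of the return. The rate remains logarithmic for unknown deterministic rewards under bandit feedback, and it can be attained together with $\widetilde O(\sqrt K)$ regret against the best policy in hindsight. It is unattainable for the controller, and for a player who controls one bit of state with known dynamics.

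## 1 Introduction

Qiu et al. (2021) study policy optimization in zero-sum Markov games with two kinds of structured but unknown transitions. In their single-controller model, only the actions of Player 1 move the state. Despite this asymmetry, they obtain the same regret bound $\widetilde O(\sqrt{S^2AH^4K}+\sqrt{SABH^2K})$ for both players. They explain the first term for Player 2 by her need to estimate the state distribution. Their benchmark, however, is the best policy in hindsight, which forces regret of order $\sqrt K$ even in a known matrix game. The cost of an unknown model is isolated by comparing with the value of the game, since a player who knows the model secures the value with no loss. This leads to the following question:

> *How much does a player lose by not knowing transitions that she does not control?*

A two-step game shows why the answer is not obvious. The players choose signs $a,b\in\{\pm1\}$, and Player 2 pays $\mathbf 1\{a\ne b\}$. With probability $1/2+a\theta$ the game then moves to a state where she pays one more unit. If her mixed action has mean $2y$, her expected payment is

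$$1+a(\theta-y).\tag{1}$$

The value is $1$, and her only minimax choice is $y=\theta$. After $k$ transitions she knows $\theta$ to accuracy $k^{-1/2}$, which suggests a total loss of order $\sqrt K$. But Player 1 profits only by correlating $a$ with the sign of $\theta-y$, and this reveals the sign. In a longer game he has a reply: he can play badly at later steps in order to mislead her about the worth of earlier actions.

We show that the loss is logarithmic in every single-controller game, and we find its order in all parameters. With known rewards, a model-free algorithm loses at most $20H^2S\min\{A,B\}\log(1+BK^2)$ in expectation against any opponent. A lower bound of the same order holds for every algorithm. Under a mild condition on $H$, it holds even when the opponent reveals his policies as in Qiu et al. (2021).

At each state, the algorithm minimizes a multiple of the immediate cost plus the squared deviation of the observed return from a baseline. The minimax policy equalizes the returns of all optimal actions of Player 1, so the squared term pulls towards that policy. The difficulty is that the observed return is biased by the later errors of both players. We show that the bias from Player 2's errors telescopes into squares of the favorable sign. The bias from Player 1's errors costs him more than it can earn him.

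Regret analyses often assume known rewards on the ground that transitions are the harder part to learn (e.g., Liu et al., 2022). For the non-controller the order is reversed: unknown transitions cost $\log K$, while reward noise costs $\sqrt K$. This is specific to her role. The controller, and a player in the factored model of Qiu et al. (2021), must lose $\Omega(\sqrt K)$ even with known rewards.

## 2 Related Work

Single-controller games go back to Parthasarathy and Raghavan (1981). Rosenberg et al. (2004) and Renault (2012) study the existence of the long-run value when the controller is better informed. Guan et al. (2016) bound regret under known transitions, and Qiu et al. (2021) under unknown ones. We use the latter authors' observation that the value is linear in the policy of Player 2, as well as their optimistic reward estimate. By that linearity, exponential weights at each state already give regret $O(H\sqrt{SK\log B})$ with known rewards (see Lemma B.3). We know of no earlier worst-case guarantee of smaller order in $K$ for our problem.

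Regret against the value of a general Markov game is studied by Wei et al. (2017), Xie et al. (2020) and Tian et al. (2021). Recently, Liu et al. (2026) obtained $\widetilde O(\sqrt K)$ without observing the opponent's actions. This rate is optimal for general games, which contain MDPs.

The closest fast rates concern matrix games with noisy payoffs. Maiti et al. (2023) prove polylogarithmic regret against the value. The idea of letting the opponent's actions move the strategy by about $1/k$ per round appears in their work, as does the failure of playing an estimated equilibrium. Zhang (2026) obtains polylogarithmic regret under bandit feedback, and Ito et al. (2026) treat the pure-strategy maximin benchmark. These bounds have instance-dependent constants, necessarily so because the models contain stochastic bandits. Our bound is uniform over all games of a given size, covers every horizon, and has a matching lower bound. Sakaue et al. (2025) also obtain logarithmic regret from an informed agent's choices, using Newton steps for inverse linear optimization. Their bound grows with the agent's suboptimality.

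Our update combines the online Newton step (Hazan et al., 2007), a baseline for Monte Carlo returns (Williams, 1992), and linearly increasing weights (Lacoste-Julien et al., 2012). The opponent in our lower bound is modeled on the insider of Kyle (1985) and De Meyer and Moussa Saley (2003), with the difference that transitions also reveal his information. The waiting state and tree in that construction follow Domingues et al. (2021). Section 5 uses the aggregation rule of Sani et al. (2014), which builds on Even-Dar et al. (2008). Müller et al. (2025) study a related combination of no-regret learning with a given safe strategy.

## 3 Background and Preliminaries

### 3.1 Notations and Setups

An episodic zero-sum Markov game (MG) is a tuple $(\mathcal S,\mathcal A,\mathcal B,H,\mathcal P,r)$. The state and action sets have sizes $S,A,B$, and we put $d=\min\{A,B\}$. At step $h$, Player 2 pays $r_h(s,a,b)\in[0,1]$ to Player 1, and the next state is drawn from $\mathcal P_h(\cdot\mid s,a,b)$. Every episode starts at $s_1$. We write $\Delta_{\mathcal B}$ for the simplex on $\mathcal B$ and $\|x\|_M^2=x^\top Mx$. Inequalities between vectors are coordinatewise.

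**Protocol.** Before episode $k$, Player 2 chooses a Markov policy $\nu^k$. Player 1 knows the game, the past and $\nu^k$, and chooses a Markov policy $\mu^k$, possibly at random. At each step the two actions are drawn independently from these policies. Player 2 observes the states and both actions, but does not know $\mathcal P$. We say that *policies are revealed* if she also sees $\mu^k$ after the episode. Our algorithms do not need this.

Let $\mathcal F_h^k$ be the $\sigma$-field of everything up to and including $s_h^k$. In particular, $\mathcal F_1^k$ contains $\mu^k$ and $\nu^k$. Let $\mathcal G_h^k$ also contain $a_h^k$ and $b_h^k$.

**Value Function.** Let $V^{\mu,\nu}$ be the expected total reward of an episode under $(\mu,\nu)$. The value of the game is $V^\star=\min_\nu\max_\mu V^{\mu,\nu}$.

**Regrets.** The *Nash-value regret* of Player 2 and her regret against the best Markov policy in hindsight are

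$$\mathrm{NR}_2(K)=\sum_{k=1}^K\big[V^{\mu^k,\nu^k}-V^\star\big],\qquad \mathrm{Regret}_2(K)=\max_\nu\sum_{k=1}^K\big[V^{\mu^k,\nu^k}-V^{\mu^k,\nu}\big].$$

The first is at most the second. When Player 1 is the learner, his Nash-value regret is $\mathrm{NR}_1(K)=-\mathrm{NR}_2(K)$.

### 3.2 Structured Transition Models

**Single-Controller Transition.** Unless stated otherwise, we assume $\mathcal P_h(s'\mid s,a,b)=\mathcal P_h(s'\mid s,a)$. Write $\mathcal P_hV(s,a)=\sum_{s'}\mathcal P_h(s'\mid s,a)V(s')$. Then $V^\star=V_1^\star(s_1)$, where $V_{H+1}^\star=0$ and

$$V_h^\star(s)=\min_{q\in\Delta_{\mathcal B}}\max_{a}\big[\langle r_h(s,a,\cdot),q\rangle+\mathcal P_hV_{h+1}^\star(s,a)\big]\in[0,H].\tag{2}$$

We fix a minimizer $\nu_h^\star(\cdot\mid s)$ for each $(h,s)$. Given $\mathcal F_1^k$, the law of $(s_h^k,a_h^k)_{h\le H}$ depends only on $\mu^k$. Hence, for every Markov policy $\nu$,

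$$V^{\mu^k,\nu}=\mathbb E\Big[\sum_{h=1}^H\big\langle r_h(s_h^k,a_h^k,\cdot),\nu_h(\cdot\mid s_h^k)\big\rangle\ \Big|\ \mathcal F_1^k\Big].\tag{3}$$

**Factored Independent Transition.** Here $s=(s^1,s^2)$. Each component is a separate Markov chain driven by its owner's actions, and the reward may depend on both. We use this model only in Proposition 4.4.

## 4 MG with Known Rewards

**Algorithm for Player 2.** After episode $k$, Player 2 forms the *cost vectors* $x_h^k=r_h(s_h^k,a_h^k,\cdot)\in[0,1]^B$. She evaluates her policy on the observed trajectory and then improves it at the visited states. The improvement step weighs the immediate cost against the squared deviation of the return, using the coefficients

$$\kappa_h=\frac{34H^2}{H+h}\in[17H,34H].$$

**Algorithm 1: Variance-Penalized Policy Optimization for Player 2**

*Initialize:* for all $(h,s)$, let $\nu_h^1(\cdot\mid s)$ be uniform, $M_h(s)=I_B$, and $N_h(s)=Z_h(s)=0$.

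For each episode $k=1,2,\dots$:

1. Play $\nu^k$ and obtain $(s_h^k,x_h^k)_{h\le H}$.
2. *(Policy evaluation.)* Set $Y_{H+1}^k=0$ and $Y_h^k=\langle x_h^k,\nu_h^k(\cdot\mid s_h^k)\rangle+Y_{h+1}^k$.
3. *(Policy improvement.)* For each $h$, put $s=s_h^k$, $x=x_h^k$, $n=N_h(s)+1$, and define the baseline $v_h^k=Z_h(s)/n$. Let $\nu_h^{k+1}(\cdot\mid s)$ be the minimizer over $q\in\Delta_{\mathcal B}$ of
$$n\Big[\kappa_h\langle x,q\rangle+\tfrac12\big(\langle x,q\rangle+Y_{h+1}^k-v_h^k\big)^2\Big]+\tfrac12\big\|q-\nu_h^k(\cdot\mid s)\big\|_{M_h(s)}^2.\tag{4}$$
Then add $1$ to $N_h(s)$, add $Y_h^k$ to $Z_h(s)$, and add $nxx^\top$ to $M_h(s)$.
4. Keep the policy unchanged at all other pairs $(h,s)$.

An episode requires $H$ strongly convex quadratic programs in $B$ variables. The algorithm does not estimate $\mathcal P$ and does not use $K$.

### 4.1 Theoretical Results

**Theorem 4.1.** *For every single-controller MG, every strategy of Player 1 and every $K\ge1$, Algorithm 1 satisfies*

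$$\mathbb E\,\mathrm{NR}_2(K)\le20H^2Sd\log(1+BK^2)-0.9\,\mathbb E\sum_{k=1}^K\big[V^\star-V^{\mu^k,\nu^\star}\big].$$

The last sum is nonnegative: it is what the minimax policy would gain from the mistakes of Player 1. Up to the logarithmic term, the algorithm therefore secures the value and collects nine tenths of this gain. Since $d\le B$, Player 1 may also be a coalition with an arbitrarily large joint action set.

**Theorem 4.2.** *Let $H\ge3$, $S\ge4$ and $d\ge2$. For every algorithm of Player 2 that knows the rewards, there are a single-controller MG and a strategy of Player 1 such that*

$$\mathbb E\,\mathrm{NR}_2(K)\ge\frac{H^2Sd}{1100}\log\Big(1+\frac{K}{2H^3Sd^3}\Big).$$

*If $H\ge2\log_2S+2$, this holds even when policies are revealed.*

Together the two theorems give the minimax rate up to an absolute constant.

**Corollary 4.3.** *If $H\ge3$, $S\ge4$, $d\ge2$ and $K\ge\max\{B,(2H^3Sd^3)^2\}$, the minimax expected Nash-value regret of Player 2 is $\Theta(H^2S\min\{A,B\}\log K)$.*

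The next statement shows where the logarithmic rate stops. Part (i) is the standard bandit lower bound, included for comparison.

**Proposition 4.4.** *Let $H=2$ and let the rewards be known. For every learning algorithm, each of the following has expectation at least $\sqrt K/16$ in some game of constant size:*

*(i) $\mathrm{NR}_1(K)$, when the controller is the learner;*

*(ii) $\mathrm{NR}_2(K)$ under a factored independent transition, even if the chain of Player 2 has two states and is known and deterministic;*

*(iii) the exploitability $\sum_k[\max_\mu V^{\mu,\nu^k}-V^\star]$ in a single-controller MG where Player 1 plays uniformly.*

By part (iii), Theorem 4.1 does not come from learning the minimax policy quickly. The policies of Player 2 can remain exploitable, but exploiting them corrects them.

## 5 MG with Bandit Feedback

We now let the rewards be unknown. At each step Player 2 observes a number in $[0,1]$ that, given $\mathcal G_h^k$, has mean $r_h(s_h^k,a_h^k,b_h^k)$ and is $\sigma$-sub-Gaussian around that mean, with $\sigma$ known. The value $\sigma=1/2$ is always valid, and $\sigma=0$ describes deterministic rewards.

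**Algorithm for Player 2.** Put $\iota=\log(2HSABK^2)$. Suppose $(h,s,a,b)$ was visited $n$ times before episode $k$, with empirical mean reward $\hat r$. Define

$$\tilde r_h^k(s,a,b)=\max\big\{\hat r-\sigma\sqrt{2\iota/n},\,0\big\}\ \text{ if }n\ge1,\qquad \tilde r_h^k(s,a,b)=0\ \text{ if }n=0.$$

The cost vectors are now $x_h^k=\tilde r_h^k(s_h^k,a_h^k,\cdot)$, and we write $C^k(\nu)=\sum_h\langle x_h^k,\nu_h(\cdot\mid s_h^k)\rangle$. To control both regrets, we mix Algorithm 1 with exponential weights.

**Algorithm 2: Combined Policy Optimization for Player 2**

*Initialize:* $w_1=\eta=\frac12\sqrt{\log(2K)/K}$.

For each episode $k=1,\dots,K$:

1. Let $\bar\nu^k$ be the policy of Algorithm 1 when it is fed the past states and cost vectors. It computes its returns with its own policies.
2. Let $\hat\nu_h^k(b\mid s)\propto\exp\big(-\sqrt{8\log(B)/n}\,\sum_{i<n}x_i(b)\big)$, where $x_1,\dots,x_{n-1}$ are the past cost vectors at $(h,s)$.
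3. Play the statewise mixture $\nu^k=(1-\lambda_k)\bar\nu^k+\lambda_k\hat\nu^k$, where $\lambda_k=w_k/(1+w_k)$.
4. Set $\Gamma_k=[C^k(\bar\nu^k)-C^k(\hat\nu^k)]/H$ and $w_{k+1}=w_k(1+\eta\Gamma_k)$.

### 5.1 Theoretical Results

**Theorem 5.1.** *Let $\mathcal E=HSAB+6\sigma H\sqrt{SABK\iota}$. Against every strategy of Player 1, Algorithm 2 satisfies both*

$$\mathbb E\,\mathrm{NR}_2(K)\le20H^2SB\log(1+BK^2)+3H+\mathcal E,$$

$$\mathbb E\,\mathrm{Regret}_2(K)\le O\big(H\sqrt{K(S\log B+\log2K)}\big)+\mathcal E.$$

*If the rewards are known and we take $\tilde r^k=r$, both bounds hold with $\mathcal E=0$, and $H^2SB$ can be replaced by $H^2Sd$.*

For unknown deterministic rewards, the Nash-value regret is thus still logarithmic. Its only $\sqrt K$ term is proportional to the reward noise. A $\sqrt K$ term is unavoidable for noisy rewards, since the case $H=S=A=1$ is a stochastic bandit.

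## 6 Theoretical Analysis

### 6.1 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* We prove a more general bound, which is reused for Theorem 5.1. Feed Algorithm 1 any $\mathcal G_h^k$-measurable vectors with

$$0\le x_h^k\le r_h(s_h^k,a_h^k,\cdot).\tag{5}$$

Assume that the vectors at each $(h,s)$ span a space of dimension at most $d_0$, where $d_0\ge1$. The actions may be chosen in any non-anticipating way. In particular, the iterates $\nu^k$ of the algorithm need not be the policies that are played.

Within an episode we drop the index $k$ and define

$$\begin{aligned}
u_h&=\langle x_h,\nu_h(\cdot\mid s_h)-\nu_h^\star(\cdot\mid s_h)\rangle,\\
\rho_h&=V_h^\star(s_h)-\langle x_h,\nu_h^\star(\cdot\mid s_h)\rangle-\mathcal P_hV_{h+1}^\star(s_h,a_h),\\
\xi_h&=V_{h+1}^\star(s_{h+1})-\mathcal P_hV_{h+1}^\star(s_h,a_h).
\end{aligned}$$

These are the error of Player 2, the slack left by Player 1, and the transition noise. We have $|u_h|\le1$ and $\mathbb E[\xi_h\mid\mathcal G_h]=0$. By (2) and (5), $\rho_h\ge0$.

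Let $U_h,D_h,\Xi_h$ be the sums of $u_j,\rho_j,\xi_j$ over $h\le j\le H$. Summing the identity $\langle x_j,\nu_j(\cdot\mid s_j)\rangle=u_j-\rho_j+\xi_j+V_j^\star(s_j)-V_{j+1}^\star(s_{j+1})$ gives

$$Y_h-V_h^\star(s_h)=U_h-D_h+\Xi_h.\tag{6}$$

Next define the baseline error, a weight used only in the analysis, and the gradient scale:

$$e_h=v_h-V_h^\star(s_h),\qquad\omega_h=\frac1{\kappa_h-e_h},\qquad g_h=\kappa_h+Y_h-v_h.$$

Since $Y_h$, $v_h$ and $V_h^\star$ lie in $[0,H]$, we have $16H\le1/\omega_h\le35H$. By (6), $\omega_hg_h=1+\omega_h(U_h-D_h+\Xi_h)$. Multiply this by $u_h$, sum over $h$, and use $u_hU_h-u_h^2/2=(U_h^2-U_{h+1}^2)/2$. Solving for $U_1$ and substituting into (6) yields the exact decomposition

$$\begin{aligned}
Y_1-V^\star={}&\underbrace{\sum_h\omega_h\big(g_hu_h-\tfrac12u_h^2\big)}_{\mathrm{Err}_k(\mathrm{I.1})}+\underbrace{\frac12\sum_h\omega_h\big(U_{h+1}^2-U_h^2\big)}_{\mathrm{Err}_k(\mathrm{I.2})}\\
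&+\underbrace{\sum_h\omega_hu_hD_h-D_1}_{\mathrm{Err}_k(\mathrm{I.3})}+\underbrace{\Xi_1-\sum_h\omega_hu_h\Xi_h}_{\mathrm{Err}_k(\mathrm{I.4})}.
\end{aligned}$$

The first term is the error of the improvement steps. Summing Lemma A.1 over the $HS$ pairs $(h,s)$ gives

$$\sum_k\mathrm{Err}_k(\mathrm{I.1})\le\frac S{32}+19H^2Sd_0\log(1+BK^2).$$

The second term comes from the later errors of Player 2. By Lemmas A.2 and A.3,

$$\mathbb E\sum_k\mathrm{Err}_k(\mathrm{I.2})\le\frac1{136}\,\mathbb E\sum_kD_1^k+\frac{HS(1+\log K)}{1088}.$$

The third term comes from the slack of Player 1. Since $0\le D_h\le D_1$ and $\sum_h\omega_h|u_h|\le1/16$, it is at most $-\frac{15}{16}D_1$. The fourth term has mean zero, because $\omega_hu_h$ is $\mathcal G_h$-measurable and $\mathbb E[\Xi_h\mid\mathcal G_h]=0$.

We have $15/16-1/136>0.9$ and $\log(1+BK^2)\ge\max\{\log2,\log K\}$. Adding the four bounds therefore gives

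$$\mathbb E\sum_{k=1}^K(Y_1^k-V^\star)\le20H^2Sd_0\log(1+BK^2)-0.9\,\mathbb E\sum_{k=1}^KD_1^k.\tag{7}$$

With known rewards, the cost vectors at $(h,s)$ are rows of a fixed $A\times B$ matrix, so we may take $d_0=d$. By (3), $\mathbb E[Y_1^k\mid\mathcal F_1^k]=V^{\mu^k,\nu^k}$ and $\mathbb E[Y_1^k-U_1^k\mid\mathcal F_1^k]=V^{\mu^k,\nu^\star}$. The latter and (6) give $\mathbb E[D_1^k\mid\mathcal F_1^k]=V^\star-V^{\mu^k,\nu^\star}$. Thus (7) is the claim. ∎

*Proof of Theorem 4.2.* We build a random game and an informed opponent whose actions look uniform to Player 2.

**The game.** Let $m=\lfloor d/2\rfloor$ and $\epsilon=1/(4Hm)$. Label $2m$ actions of each player by $(j,c)\in\{1,\dots,m\}\times\{\pm1\}$, and let any other actions be copies of $(1,+1)$. There are two absorbing states $\top$ and $\bot$, with rewards $1$ and $0$.

The game contains a set $\mathcal Z$ of pairs $z=(h,s)$ with $h\le H-1$, called *markets*. Put $L_z=H-h$. At a market the reward is $1$ if the two players' labels differ, and $0$ otherwise. Action $(j,c)$ of Player 1 then leads to $\top$ with probability $1/2+c\theta_{z,j}$ and to $\bot$ otherwise, where $|\theta_{z,j}|\le\epsilon$.

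Lemma A.4 arranges the remaining states so that each episode meets exactly one market, all earlier rewards equal $1/2$, and

$$|\mathcal Z|\le HS,\qquad\sum_{z\in\mathcal Z}L_z\ge H^2S/64.\tag{8}$$

If Player 2 uses the distribution $q$ on labels at market $z$ and Player 1 plays $(j,c)$, the expected total reward is

$$\frac{H-1}2+1-q(j,c)+L_zc\,\theta_{z,j}.\tag{9}$$

The choice $q(j,c)=\frac1{2m}+L_zc\,\theta_{z,j}$ is a probability distribution and makes (9) constant. Hence $V^\star\le V_0:=\frac{H+1}2-\frac1{2m}$.

**The opponent.** Draw the $\theta_{z,j}$ independently with density $\epsilon^{-1}\cos^2(\pi t/(2\epsilon))$ on $[-\epsilon,\epsilon]$. Record episode $k$ as $O^k=(z,j,c,o)$, where $z$ is the market, $(j,c)$ is the action of Player 1 there, and $o=+1$ or $-1$ according as $\top$ or $\bot$ is reached. Define recursively

$$\hat\theta^k=\mathbb E[\theta\mid O^1,\dots,O^{k-1}],\qquad\delta^k=\theta-\hat\theta^k.$$

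In episode $k$ the market $z$ is uniformly random, as arranged in Lemma A.4. Player 1 chooses $j$ uniformly and chooses the sign $c$ with probability $1/2+c\delta^k_{z,j}$. This is valid because $|\delta^k_{z,j}|\le2\epsilon\le1/6$. With $p=1/(m|\mathcal Z|)$, we get

$$\Pr\big(O^k=(z,j,c,o)\mid\theta,O^1,\dots,O^{k-1}\big)=p\,\big(\tfrac12+c\delta^k_{z,j}\big)\big(\tfrac12+c\,o\,\theta_{z,j}\big).\tag{10}$$

**His profit.** By Lemma A.4, the action of Player 2 at the market is a function of the past records, of $z$, and of her private randomness. That randomness is independent of $\theta$ and of the records. Given all three, $\delta^k$ has mean zero, so $(j,c)$ is uniform. Therefore $\mathbb E\,q(j,c)=1/(2m)$ in (9), whatever she does.

Given $\theta$, the past records and $(z,j)$, the sign $c$ has mean $2\delta^k_{z,j}$. Also $\mathbb E[\delta^k_{z,j}\hat\theta^k_{z,j}]=0$. It follows that

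$$\mathbb E\,V^{\mu^k,\nu^k}-V_0=2p\sum_{z,j}L_z\,\mathbb E\big[\delta^k_{z,j}\theta_{z,j}\big]=2p\sum_{z,j}L_z\,\mathbb E\big[(\delta^k_{z,j})^2\big].$$

By Lemma A.5, the last expectation is at least $1/(J+11p(k-1))$, where $J=\pi^2/\epsilon^2$. Summing over $k$ and comparing with an integral,

$$\mathbb E\,\mathrm{NR}_2(K)\ge\frac{2m}{11}\Big(\sum_zL_z\Big)\log\Big(1+\frac{11pK}J\Big).$$

Now use (8) and $d/3\le m\le d/2$. The coefficient is at least $H^2Sd/1056$, and

$$\frac{11p}{J}\ge\frac{11}{16\pi^2H^3Sm^3}\ge\frac1{2H^3Sd^3}.$$

The claimed bound holds on average over $\theta$, and hence for some $\theta$. ∎

### 6.2 Proof of Theorem 5.1

*Proof.* The action $b_h^k$ is drawn from $\nu_h^k(\cdot\mid s_h^k)$ independently of $a_h^k$. Hence

$$\mathbb E\sum_kV^{\mu^k,\nu^k}=\underbrace{\mathbb E\sum_kC^k(\nu^k)}_{\mathrm{Term(II.1)}}+\underbrace{\mathbb E\sum_{k,h}(r_h-\tilde r_h^k)(s_h^k,a_h^k,b_h^k)}_{\mathrm{Term(II.2)}}.$$

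Lemma B.1 bounds Term(II.2) by $\mathcal E+H$. It also gives an event $G$, of probability at least $1-1/K$, on which $\tilde r^k\le r$ for all $k$.

For the Nash-value regret, Lemma B.2 bounds Term(II.1) by $\mathbb E\sum_kC^k(\bar\nu^k)+H$. In the analysis, run a second copy of Algorithm 1 on the same trajectories, with the vectors $\min\{x_h^k,r_h(s_h^k,a_h^k,\cdot)\}$. This copy satisfies (5), so (7) applies to it with $d_0=B$. On $G$ the two copies coincide, and $C^k(\bar\nu^k)=Y_1^k$. The complement of $G$ contributes at most $HK\cdot(1/K)=H$. Thus

$$\mathbb E\sum_kC^k(\bar\nu^k)\le KV^\star+20H^2SB\log(1+BK^2)+H,$$

which proves the first bound.

For the second bound, Lemmas B.2 and B.3 give

$$\mathrm{Term(II.1)}\le\mathbb E\min_\nu\sum_kV^{\mu^k,\nu}+3H\sqrt{SK\log B}+H+O\big(H\sqrt{K\log2K}\big).$$

With known rewards, Term(II.2) vanishes, $G$ is the sure event, and we may take $d_0=d$. ∎

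## 7 Conclusion and Discussion

A player who does not control the transitions pays $\Theta(H^2S\min\{A,B\}\log K)$ for not knowing them. A variance penalty in policy optimization attains this rate without a transition estimate and without the opponent's policies.

Our bounds hold in expectation, we have not optimized their constants, and our algorithms observe the actions of Player 1. High-probability bounds of the same order and the average-reward version of the problem are not treated here.

## A Proofs for Section 4

Lemmas A.1–A.3 use the setting and notation of the proof of Theorem 4.1. When a pair $(h,s)$ is fixed, $N\le K$ denotes its number of visits, and a subscript $n$ refers to the $n$-th visit. In particular, $v_n=\frac1n\sum_{i<n}Y_i$.

**Lemma A.1.** *For every $(h,s)$ and on every sample path,*

$$\sum_{n=1}^N\omega_n\big(g_nu_n-\tfrac12u_n^2\big)\le\frac1{32H}+19Hd_0\log(1+BK^2).$$

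*Proof.* Let $q_n$ be the iterate at the $n$-th visit, let $q^\star=\nu_h^\star(\cdot\mid s)$, and let $M_n=I+\sum_{i\le n}ix_ix_i^\top$. Expanding the square in (4) around $q_n$ shows that $q_{n+1}$ minimizes

$$ng_n\langle x_n,q\rangle+\tfrac12\|q-q_n\|_{M_n}^2$$

over the simplex. The first-order optimality condition gives

$$ng_n\langle x_n,q_{n+1}-q^\star\rangle\le\tfrac12\|q_n-q^\star\|_{M_n}^2-\tfrac12\|q_{n+1}-q^\star\|_{M_n}^2-\tfrac12\|q_{n+1}-q_n\|_{M_n}^2.$$

Young's inequality gives

$$ng_n\langle x_n,q_n-q_{n+1}\rangle\le\tfrac12n^2g_n^2\|x_n\|_{M_n^{-1}}^2+\tfrac12\|q_{n+1}-q_n\|_{M_n}^2.$$

Put $\Phi_n=\frac12\|q_n-q^\star\|_{M_{n-1}}^2$, so that $\frac12\|q_n-q^\star\|_{M_n}^2=\Phi_n+\frac n2u_n^2$. Adding the two inequalities and multiplying by $\omega_n/n$, we obtain

$$\omega_n\big(g_nu_n-\tfrac12u_n^2\big)\le\frac{\omega_n}n(\Phi_n-\Phi_{n+1})+\frac{\omega_ng_n^2}2\,n\|x_n\|_{M_n^{-1}}^2.\tag{11}$$

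For the first term on the right, observe that

$$\frac n{\omega_n}=n\big(\kappa_h+V_h^\star(s)\big)-\sum_{i<n}Y_i$$

increases with $n$, because $\kappa_h>H\ge Y_i$. This is the purpose of the weight $n$ in (4). Since $\Phi_n\ge0$, summation by parts bounds the sum of the first terms by $\omega_1\Phi_1$. As $q_1$ is uniform, $\Phi_1\le1/2$, so $\omega_1\Phi_1\le1/(32H)$.

For the second term, $0<g_n\le1/\omega_n+H$ gives $\omega_ng_n^2\le1/\omega_n+2H+\omega_nH^2\le38H$. By the matrix determinant lemma,

$$n\|x_n\|_{M_n^{-1}}^2=1-\frac{\det M_{n-1}}{\det M_n}\le\log\frac{\det M_n}{\det M_{n-1}}.$$

The matrix $M_N-I$ is positive semidefinite, with rank at most $d_0$ and trace at most $BK^2$. Hence $\log\det M_N\le d_0\log(1+BK^2)$. Summing (11) proves the lemma. ∎

**Lemma A.2.** *In every episode,*

$$\frac12\sum_h\omega_h(U_{h+1}^2-U_h^2)\le\frac1{2176H^2}\sum_h\big(e_h^2-16U_h^2\big).$$

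*Proof.* Split the weight as $\omega_h=1/\kappa_h+e_h\omega_h/\kappa_h$. The sequence $1/\kappa_h=(H+h)/(34H^2)$ has increments $1/(34H^2)$, and its first term is at least that large. Since $U_{H+1}=0$, summation by parts gives

$$\frac12\sum_h\frac{U_{h+1}^2-U_h^2}{\kappa_h}\le-\frac1{68H^2}\sum_hU_h^2.$$

For the other part of the weight, we have $\omega_h/\kappa_h\le1/(272H^2)$. Since $|U_h-U_{h+1}|=|u_h|\le1$,

$$\tfrac12|e_h|\,|U_{h+1}^2-U_h^2|\le\tfrac12|e_h|\big(|U_h|+|U_{h+1}|\big)\le\tfrac18e_h^2+U_h^2+U_{h+1}^2.$$

The total is therefore at most $\frac1{272H^2}\sum_h\big(\frac18e_h^2+2U_h^2-4U_h^2\big)$, which is the claim. ∎

**Lemma A.3.** *The baseline errors satisfy*

$$\mathbb E\sum_{k,h}\big[(e_h^k)^2-16(U_h^k)^2\big]\le16H^2\,\mathbb E\sum_kD_1^k+2H^3S(1+\log K).$$

*Proof.* Define the bias and the noise of the return by

$$\beta_h^k=\mathbb E[Y_h^k\mid\mathcal F_h^k]-V_h^\star(s_h^k),\qquad\zeta_h^k=Y_h^k-\mathbb E[Y_h^k\mid\mathcal F_h^k].$$

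By (6), $\beta_h^k=\mathbb E[U_h^k-D_h^k\mid\mathcal F_h^k]$. Moreover, $Y_h^k-U_h^k=\sum_{j\ge h}\langle x_j^k,\nu_j^\star(\cdot\mid s_j^k)\rangle\ge0$. So (6) also gives $0\le\mathbb E[D_h^k\mid\mathcal F_h^k]\le V_h^\star(s_h^k)\le H$. Using Jensen's inequality and $D_h^k\le D_1^k$, we conclude that

$$(\beta_h^k)^2\le2\,\mathbb E\big[(U_h^k)^2+HD_1^k\mid\mathcal F_h^k\big].\tag{12}$$

Fix $(h,s)$. For $n\le K$, let $W_n$ be the sum of $\zeta_i$ over the first $\min\{n-1,N\}$ visits. Whether episode $k$ is one of these visits is determined by $\mathcal F_h^k$. Thus $W_n$ is a sum of martingale differences, of which at most $n-1$ are nonzero, each bounded by $H$. Hence $\mathbb EW_n=0$ and $\mathbb EW_n^2\le(n-1)H^2$, so

$$\mathbb E\big(W_n-V_h^\star(s)\big)^2\le nH^2.$$

For $n\le N$, the definition of the baseline gives

$$e_n=\frac1n\sum_{i<n}\beta_i+\frac{W_n-V_h^\star(s)}n.$$

Square this, use $(t+t')^2\le2t^2+2t'^2$, and apply Hardy's inequality (Lemma A.6) to $|\beta_i|$ on each sample path. We obtain

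$$\mathbb E\sum_{n\le N}e_n^2\le8\,\mathbb E\sum_{n\le N}\beta_n^2+2H^2\sum_{n\le K}\frac1n.$$

Summing over $(h,s)$ and inserting (12) proves the lemma. ∎

**Lemma A.4.** *In each case of Theorem 4.2, the markets can be placed in a game with $S$ states so that (8) and the following hold.*

*(a) Under any policies, each episode meets exactly one market, and all earlier rewards equal $1/2$.*

*(b) Player 1 can generate the law (10) in such a way that the states and his actions in episode $k$ are functions of $O^k$. When policies are revealed, $\mu^k$ is also a function of $O^k$.*

*Proof.* The initial state is a waiting state with reward $1/2$. Unreachable pairs $(h,s)$ are defined arbitrarily.

Suppose first that policies are not revealed. Let the markets be the pairs $(h,s)$ with $2\le h\le H-1$ and $s$ among the other $S-3$ non-absorbing states. At step $t\le H-2$, regardless of the actions, the waiting state is left with probability $1/(H-1-t)$ for a uniformly random one of these states. The market that is met is then uniform. Player 1 uses the prescribed distribution at every market and a fixed action elsewhere. Finally,

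$$\sum_zL_z=(S-3)\frac{(H-1)(H-2)}2\ge\frac S4\cdot\frac{H^2}9.$$

Now suppose that policies are revealed and $H\ge2\log_2S+2$. Take a complete binary tree of depth $\ell=\lfloor\log_2(S-2)\rfloor-1$, with reward $1/2$ at its internal nodes. With the waiting state, $\top$ and $\bot$, this uses $2^{\ell+1}+2\le S$ states. Player 1 chooses when to leave the waiting state for the root, and is forced to do so at step $H-\ell-2$ at the latest. He also chooses each branch. All these moves are deterministic. The markets are the leaves at steps $\ell+2,\dots,H-1$. Since $2^\ell\ge S/8$ and $\ell+2\le H/2$,

$$\sum_zL_z=2^\ell\,\frac{(H-\ell-2)(H-\ell-1)}2\ge\frac{H^2S}{64}.$$

Player 1 draws $(z,j,c)$ before the episode. He then uses a deterministic Markov policy that goes to $z$, plays $(j,c)$ there, and takes a fixed action off this route. This policy is a function of $O^k$. In both cases $|\mathcal Z|\le HS$. ∎

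**Lemma A.5.** *Under (10), $\mathbb E[(\delta_{z,j}^k)^2]\ge1/(J+11p(k-1))$, where $J=\pi^2/\epsilon^2$.*

*Proof.* Condition on all coordinates of $\theta$ other than $t=\theta_{z,j}$. The density $f$ of $t$ vanishes at $\pm\epsilon$, and

$$\int\frac{(f')^2}{f}=\frac{\pi^2}{\epsilon^3}\int_{-\epsilon}^{\epsilon}\sin^2\frac{\pi t}{2\epsilon}\,dt=J.$$

Each $\hat\theta^i$ is a fixed function of the earlier records. The likelihood of $(O^1,\dots,O^{k-1})$ is therefore a product of factors (10), and it is positive and smooth in $t$.

Given the past, an episode selects the pair $(z,j)$ with probability $p$. If it selects another pair, its factor does not depend on $t$. If it selects $(z,j)$, it produces two successive binary observations whose probabilities lie in $[1/4,3/4]$ and have derivative $\pm1$ in $t$. Each has Fisher information at most $16/3$. By the chain rule for Fisher information, the first $k-1$ records have information at most $\frac{32}3p(k-1)\le11p(k-1)$.

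Apply Lemma A.7 to the estimator $\hat\theta^k_{z,j}$, and average over the other coordinates. ∎

*Proof of Proposition 4.4.* Let $\theta$ be uniform on $\{\pm\epsilon\}$, with $\epsilon=1/(8\sqrt K)$. In each game below, an episode can be simulated from one toss of a coin of bias $1/2+\theta$. The two laws of a toss have KL divergence at most $4\epsilon^2/(1/4-\epsilon^2)\le32\epsilon^2$. By Pinsker's inequality, the two laws of $K$ tosses are within total variation $1/2$. Hence any $y_k\in[-1,1]$ computed by the learner satisfies $\mathbb E[\theta y_k]\le\epsilon/2$, and

$$\mathbb E\sum_k(\epsilon-\theta y_k)\ge\frac{\sqrt K}{16}.$$

It remains to show that the $k$-th term of each quantity is at least $\epsilon-\theta y_k$ for a suitable $y_k$.

(i) Player 1 chooses $a\in\{\pm1\}$ and reaches a state of reward $1$ with probability $1/2+a\theta$. All other rewards are $0$. His regret is $\epsilon-\theta y_k$, where $y_k$ is the mean of his action.

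(ii) Player 1 has one action, and his chain moves to $s^1=\pm1$ with probability $1/2\pm\theta$. The chain of Player 2 moves to $s^2=b\in\{\pm1\}$. The only reward is $\mathbf 1\{s^1\ne s^2\}$ at step 2, which has mean $1/2-\theta b$. Her regret is $\epsilon-\theta y_k$, where $y_k$ is the mean of her first action.

(iii) In the game (1), the exploitability of $y$ is $|\theta-y|$. This is at least $\epsilon-\theta y_k$, where $y_k$ is $y/\epsilon$ clipped to $[-1,1]$. ∎

### A.1 Other Supporting Lemmas

**Lemma A.6** (Hardy's inequality; Hardy et al., 1952, Theorem 326). *For nonnegative $t_1,\dots,t_N$,*

$$\sum_{n\le N}\Big(\frac1n\sum_{i\le n}t_i\Big)^2\le4\sum_{n\le N}t_n^2.$$

**Lemma A.7** (van Trees inequality; Gill and Levit, 1995). *Let $t$ have a $C^1$ density $f$ on a compact interval, vanishing at the endpoints, with $J=\int(f')^2/f<\infty$. Let $X$ take finitely many values, with conditional probabilities that are positive and $C^1$ in $t$, and with Fisher information $I(t)$. Then every estimator satisfies $\mathbb E(\hat t(X)-t)^2\ge1/(J+\mathbb EI(t))$.*

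## B Proofs for Section 5

**Lemma B.1.** *There is an event $G$ of probability at least $1-1/K$ on which $\tilde r^k\le r$ for all $k\le K$. Moreover,*

$$\mathbb E\sum_{k,h}(r_h-\tilde r_h^k)(s_h^k,a_h^k,b_h^k)\le\mathcal E+H.$$

*Proof.* Fix $(h,s,a,b)$ and $n\le K$. Consider the event that the tuple is visited at least $n$ times and that the mean of its first $n$ observations differs from $r_h(s,a,b)$ by more than $\sigma\sqrt{2\iota/n}$. By the sub-Gaussian martingale tail bound, it has probability at most $2e^{-\iota}$. Let $G$ be the event that none of these deviations occurs. A union bound gives $\Pr(G)\ge1-1/K$.

On $G$ we have $0\le r_h-\tilde r_h^k\le2\sigma\sqrt{2\iota/n}$ at any tuple with $n\ge1$ earlier visits. First visits contribute at most $HSAB$ to the sum. For each $h$, the sum of $n^{-1/2}$ over the other visits is at most $2\sqrt{SABK}$, by Cauchy–Schwarz. Since $4\sqrt2<6$, the sum is at most $\mathcal E$ on $G$. Off $G$ it is at most $HK$. ∎

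**Lemma B.2** (following Sani et al., 2014). *On every sample path,*

$$\sum_kC^k(\nu^k)\le\min\Big\{\sum_kC^k(\bar\nu^k)+H,\ \ \sum_kC^k(\hat\nu^k)+O\big(H\sqrt{K\log2K}\big)\Big\}.$$

*Proof.* By linearity,

$$C^k(\nu^k)=C^k(\bar\nu^k)-H\lambda_k\Gamma_k=C^k(\hat\nu^k)+H(1-\lambda_k)\Gamma_k.$$

We have $|\Gamma_k|\le1$, $\eta\le1/2$ and $1+w_{k+1}=(1+w_k)(1+\eta\lambda_k\Gamma_k)$. Since $\log(1+t)\le t$ and $w_1=\eta$,

$$\eta\sum_k\lambda_k\Gamma_k\ge\log(1+w_{K+1})-\eta.$$

The logarithm is nonnegative, which gives the first bound. It is also at least $\log w_{K+1}\ge\log\eta+\eta\sum_k\Gamma_k-\eta^2K$, because $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Hence

$$\sum_k(1-\lambda_k)\Gamma_k\le1+\eta K+\frac{\log(1/\eta)}\eta=O\big(\sqrt{K\log2K}\big),$$

which gives the second bound. ∎

**Lemma B.3.** *The exponential-weights policies satisfy*

$$\mathbb E\sum_kC^k(\hat\nu^k)\le\mathbb E\min_\nu\sum_kV^{\mu^k,\nu}+3H\sqrt{SK\log B}+H.$$

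*Proof.* On any sequence of $N\ge1$ loss vectors in $[0,1]^B$, exponential weights with rates $\sqrt{8\log(B)/n}$ have regret at most $\sqrt{2N\log B}+\sqrt{\log(B)/8}\le2\sqrt{N\log B}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Summing over $(h,s)$ and using Cauchy–Schwarz,

$$\sum_kC^k(\hat\nu^k)\le\min_\nu\sum_kC^k(\nu)+2H\sqrt{SK\log B}.$$

Let $R_h^k(\nu)=\langle r_h(s_h^k,a_h^k,\cdot),\nu_h(\cdot\mid s_h^k)\rangle$. On $G$ we have $C^k(\nu)\le\sum_hR_h^k(\nu)$ for all $k$ and $\nu$. The complement of $G$ contributes at most $H$ in expectation. By (3),

$$\min_\nu\sum_{k,h}R_h^k(\nu)\le\min_\nu\sum_kV^{\mu^k,\nu}+\sum_h\max_{\nu_h}\sum_k\big(R_h^k(\nu)-\mathbb E[R_h^k(\nu)\mid\mathcal F_1^k]\big).$$

Each maximum is attained at one of the $B^S$ deterministic rules. For a fixed rule, the sum is a martingale whose increments lie conditionally in intervals of length one. By Hoeffding's lemma and the sub-Gaussian maximal inequality, each maximum has expectation at most $\sqrt{KS\log(B)/2}$. Adding these bounds proves the lemma. ∎
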